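# Linear Deterministic Multilevel Broadcast Channels with Side Information and Unknown Gains: Exact Capacity at Integer Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*—A transmitter that knows an interfering signal seldom knows the exact gains with which it reaches the receivers. We study this situation for the $K$-receiver multilevel broadcast channel (BC) in the $q$-ary linear deterministic model, with nested message sets and uniform interference known non-causally at the transmitter. The strongest receivers also know the interference. Each remaining receiver sees it through a constant gain that the transmitter knows only to one digit. These coarse gains are distinct, and the signal and interference levels are ordered like the message sets. We show that an uninformed receiver decoding at integer rate $r$ uses up exactly $(q^r-1)/(q-1)$ levels of the input. This determines the capacity region wherever the uninformed receivers' rates are integers and, for $q=2$, to within $0.087$ bit per message everywhere. For the binary three-receiver multilevel BC with $m$ levels and integer $R_0$, the condition is $R_1+2(2^{R_0}-1)\le m$. The converse is a sharp entropy inequality that holds at every blocklength.

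*Keywords: multilevel broadcast channel, less noisy, side information, compound channel, Kakeya problem*

## I. Introduction

Multilevel broadcast networks go back to Borade, Zheng and Trott [1]. Nair and El Gamal [2] found the capacity region of the three-receiver multilevel BC, and Nair and Wang [3] that of the three-receiver less noisy BC. Gel'fand and Pinsker [4] solved the single-user channel with non-causal side information (SI) at the encoder. Steinberg [5] bounded the capacity region of the degraded BC with SI and determined it when the stronger receiver is informed. Hajizadeh and Hodtani [6] combined the two subjects. They gave inner bounds for both three-receiver classes, and a converse for the less noisy class when every receiver knows the SI.

In these works the transmitter knows how the SI acts on each output. If additive SI is multiplied by an unknown constant gain, one code must serve a whole family of channels. The auxiliary variable of the Gel'fand–Pinsker converse contains past outputs, so it changes with the gain, and the usual argument fails. Khisti *et al.* [7] solved a binary case with two channels. Bounds for larger families appear in [8]–[10]. Davoodi and Jafar [11] proved that finite-precision channel knowledge destroys the degrees of freedom gained by precoding. They assume that the gains have a bounded joint density across time, which excludes a constant gain.

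Here we treat constant unknown gains in the lower triangular form [13] of the deterministic model [12]. Under the ordering assumptions of Section II, we find the trade-off between all the messages, for any number of receivers. It is exact when the uninformed receivers have integer rates, and within a constant gap otherwise.

The converse is related to the Kakeya problem, since a pair $(x,s)$ defines the line $\beta\mapsto x+\beta s$. Kakeya bounds are known over finite fields [14]–[16] and over rings with many scales [17]–[20]. They concern one line in each direction, and in [17]–[20] the loss per coordinate grows with the dimension, which for us is the blocklength. A message for an informed receiver creates many lines in each direction. Our main task is to find the exact price of these additional lines, with no dependence on the dimension.

We borrow several ideas. Multiplicities are used as in [15], and lines are lifted to curves through torsion points following Arsovski [17] and Salvatore [18]. We also use interpolation determinants [21], an algebraic form of Knothe's triangular rearrangement [22], and polarization [23], [24]. The tree schedule in the direct part adapts Dhar's construction of small Kakeya sets [19].

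Section II sets up the model. Section III gives the capacity theorem, Section IV proves the entropy inequality behind its converse, and Section V concludes.

## II. Definitions

Let $q$ be a prime power and put $\eta=1-1/q$. Entropies and rates are in base $q$. Let $\mathcal K=\mathbb F_q((t))$, $\mathcal O=\mathbb F_q[[t]]$ and $\mathcal X_m=\mathcal O/t^m\mathcal O$. We identify $\mathcal X_m$ with the polynomials of degree below $m$.

For $y\in\mathcal K$, the digit $[y]_i$ is the coefficient of $t^i$, and $\operatorname{ord}y$ is the least $i$ with $[y]_i\ne0$. Put $|y|=q^{-\operatorname{ord}y}$ and $\langle y\rangle=\max\{1,|y|\}$. Low powers of $t$ are the strong signal levels, and reduction modulo $t^m$ discards what lies below the noise. For a multi-index $a$, $|a|$ is the sum of its entries.

***Definition 1:*** A *gain class of level* $j\ge0$ is a set
$$\mathcal B=b\,t^{-j}+t^{1-j}\mathcal O,\qquad b\in\mathbb F_q,\quad b\neq0\text{ if }j>0 .$$

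The classes partition $\mathcal K$. For $q=2$, knowing the class of $\beta$ means knowing only that $|\beta|<1$, or only that $|\beta|=2^j$.

***Definition 2:*** The *multilevel BC with SI and unknown gains* has $K$ receivers with integer signal levels $m_1\ge\dots\ge m_K\ge1$. The input is $X\in\mathcal X_{m_1}$. For some $0\le K_0<K$, the outputs are
$$Y_k=\begin{cases}(X\bmod t^{m_k},\,S),&k\le K_0\quad\text{(informed)},\\ X+\beta_kS \bmod t^{m_k},&k>K_0\quad\text{(uninformed)}.\end{cases}$$
The gain $\beta_k\in\mathcal B_k$ is constant in time and known to receiver $k$. The transmitter knows only the class $\mathcal B_k$. The classes are distinct, with levels $j_{K_0+1}\ge\dots\ge j_K$. The SI is i.i.d. uniform on $\mathcal X_h$, where $h\ge m_1+j_{K_0+1}$.

Given $S$, the output $Y_k$ is equivalent to $X\bmod t^{m_k}$. The receivers therefore form a less noisy chain in the sense of [6, Definition 3].

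***Definition 3:*** A code of length $n$ has independent uniform messages $W_1,\dots,W_K$ of rates $R_1,\dots,R_K$, independent of $S^n$. The encoder maps the messages and $S^n$ to $X^n$. Receiver $k$ decodes $W_k,\dots,W_K$, at total rate
$$r_k=R_k+\dots+R_K .$$
A rate tuple is achievable if the average error probability, maximized over the allowed gains, can be made to tend to zero. The capacity region $\mathcal C$ is the closure of the set of achievable tuples.

Finally, put
$$f(r)=\frac{q^r-1}{q-1},$$
and let $\hat f$ be the piecewise linear function that agrees with $f$ at the nonnegative integers.

## III. Multilevel Broadcast Channel with Unknown Gains

***Theorem 1:*** For the channel of Definition 2, every tuple in $\mathcal C$ satisfies
$$\sum_{l\ge k,\ l\le K_0}R_l\;+\sum_{l\ge k,\ l>K_0}f(r_l)\;\le\;m_k,\qquad k=1,\dots,K. \tag{1}$$
Every nonnegative tuple that satisfies (1) with $\hat f$ in place of $f$ belongs to $\mathcal C$. In particular, if $R_{K_0+1},\dots,R_K$ are integers, then (1) is necessary and sufficient.

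***Corollary 1.1:*** Consider three receivers with $m$ levels each. All three want a common message of rate $R_0$. Receiver 1 alone is informed, and it also wants a private message of rate $R_1$. For integer $R_0$, the pair $(R_0,R_1)$ is in the capacity region if and only if
$$R_1+2\,\frac{q^{R_0}-1}{q-1}\le m .$$

***Corollary 1.2:*** Consider the three-receiver less noisy BC given by $K=3$ and $K_0=2$, with one private message per receiver. For integer $R_3$, the triple $(R_1,R_2,R_3)$ is in the capacity region if and only if
$$f(R_3)\le m_3,\qquad R_2+f(R_3)\le m_2,\qquad R_1+R_2+f(R_3)\le m_1 .$$

Private and nested messages are equivalent in Corollary 1.2, because each informed receiver can simulate the weaker ones. If receiver 3 is also informed, as in [6, Theorem 3], then $f(R_3)$ is replaced by $R_3$. Withholding the SI from that receiver thus turns a linear cost into an exponential one.

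***Corollary 1.3:*** Let $\delta_q=\max_{0\le a\le1}\{\log_q(1+(q-1)a)-a\}$, so that $\delta_2<0.087$. If a nonnegative tuple satisfies (1), then replacing $R_k$ by $(R_k-\delta_q)^+$ for each $k>K_0$ gives a tuple in $\mathcal C$.

This follows from $\hat f(r)\le f(r+\delta_q)$, since each new total rate $r_k$, $k>K_0$, is at most $(r_k-\delta_q)^+$.

**Proof of Theorem 1:**

**Achievability:** Put $\mu_k=R_k$ for $k\le K_0$ and $\mu_k=\hat f(r_k)$ for $k>K_0$. Assume $\mu_k+\dots+\mu_K\le m_k$ for all $k$. We achieve the rates $(1-\epsilon)R_k$.

***Codebook Generation:*** Independently for each channel use, draw a schedule as follows. Take $\vartheta$ uniform on $[0,1)$ and put
$$a_k=\lfloor\mu_k+\dots+\mu_K+\vartheta\rfloor\le m_k,\qquad a_{K+1}=0 .$$
Segment $k$ consists of the digit positions $a_{k+1}\le i<a_k$. Its length $N_k$ is $\lfloor\mu_k\rfloor$ or $\lceil\mu_k\rceil$, with mean $\mu_k$.

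For $k>K_0$ and $d\geq1$, call the $q^{d-1}$ cosets of $t^{d-j_k}\mathcal O$ in $\mathcal B_k$ the *balls of depth* $d$. Choose the integer $d$ with $f(d)\le N_k<f(d+1)$. Select all $f(d)$ balls of depth at most $d$, together with $N_k-f(d)$ uniformly chosen balls of depth $d+1$.

Assign the selected balls to the positions of segment $k$ so that each ball is immediately followed by all its selected proper sub-balls. Let $b_i$ be any element of the ball at position $i$. At all other positions, including negative ones, put $b_i=0$.

Let $d_k(\beta)$ be the number of selected balls containing $\beta\in\mathcal B_k$. Given $N_k$, its mean is $\hat f^{-1}(N_k)$. Since $\hat f^{-1}$ is linear between consecutive integers,
$$\mathbb E\,d_k(\beta)=r_k. \tag{2}$$

For each $k>K_0$ and each tuple $(w_k,\dots,w_K)$, fill segment $k$ of all $n$ channel uses with independent uniform digits. For $k\le K_0$, write $w_k$ uncoded in segment $k$; there is enough room with probability tending to one. All other digits are zero. Let $u_i$ be the resulting digits in a given channel use.

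***Encoding:*** When the current SI is $s$, send the input with digits
$$[x]_i=u_i-[b_is]_i .$$

***Decoding:*** Let $k>K_0$, $\beta=\beta_k$ and $j=j_k$. Receiver $k$ observes
$$[y]_i=u_i+\nu_i(s),\qquad \nu_i(s)=[(\beta-b_i)s]_i,\qquad -j\le i<a_k .$$
We claim that once the $\nu_i$ with $i<a_{k+1}$ are fixed, those in segment $k$ take at most $q^{N_k-d_k(\beta)}$ joint values.

For $-j\le i<a_{k+1}$ we have $\operatorname{ord}(\beta-b_i)=-j$, because the classes are distinct and their levels are ordered. These $\nu_i$ therefore determine, one after another, the digits of $s$ with index below $a_{k+1}+j$.

Suppose $d=d_k(\beta)\ge1$, since otherwise the claim is trivial. Let $i_0$ be the position of the smallest selected ball containing $\beta$. For $0\le e<d$, its ancestor of depth $d-e$ has position at most $i_0-e$. Every ball from that position through $i_0$ lies inside this ancestor. Hence
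$$\operatorname{ord}(\beta-b_{i_0-e})\ge d-e-j .$$
At the earlier positions, $\operatorname{ord}(\beta-b_i)\ge-j$. So all $\nu_i$ with $i\le i_0$ depend only on digits of $s$ with index at most $i_0-d+j$. The first $i_0-a_{k+1}+1$ entries of the segment thus depend on only $i_0-a_{k+1}+1-d$ undetermined digits. This proves the claim.

The decoder looks for the unique $(w_k,\dots,w_K)$ whose digits, subtracted from the output, leave a possible vector $\nu$ in every channel use. The true tuple passes this test. For any other tuple, its digits in segment $k$ are uniform and independent of the output and of its earlier segments. By the claim, it passes with probability at most $q^{-\sum d_k(\beta)}$, where the sum is over the $n$ schedules.

By (2), the law of large numbers and the union bound, the error probability tends to zero. Only finitely many gains are distinct modulo $t^{m_1}$, so one deterministic code works for all of them. An informed receiver reads the uncoded messages it needs and obtains the others by simulating receiver $K_0+1$.

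**Converse:** We use Theorem 2 below. Fix $k$ and put
$$m=m_k,\qquad \mathbf X=X^n\bmod t^m,\qquad k'=\max\{k,K_0+1\},\qquad W=(W_{k'},\dots,W_K).$$
For $l\ge k'$ and $\beta\in\mathcal B_l$, the output of receiver $l$ with gain $\beta$ is a function of $\mathbf Y_\beta=\mathbf X+\beta S^n\bmod t^m$. Fano's inequality gives, with $\epsilon_n\to0$,
$$r_l-\epsilon_n\le\tfrac1nI(W;\mathbf Y_\beta)\le m+j_l-\tfrac1nH(\mathbf Y_\beta|W). \tag{3}$$
It also gives
$$\sum_{l\ge k,\ l\le K_0}R_l-\epsilon_n\le\tfrac1nH(\mathbf X|S^n,W), \tag{4}$$
which is trivial when the sum is empty.

Given $W=w$, the SI is still uniform, so (5) applies. In (5), keep only the gains in $\mathcal B_{k'},\dots,\mathcal B_K$. A class of level $j$ has $q^{m+j-1}$ elements modulo $t^m$, so its total weight is $1/q$. Averaging over $w$ and using Jensen's inequality and (3), we get
$$\frac1q\sum_{l\ge k'}\left(q^{r_l-\epsilon_n}-1\right)\le\eta\left(m-\tfrac1nH(\mathbf X|S^n,W)\right).$$
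Dividing by $\eta$, using (4) and letting $n\to\infty$ yields (1). ∎

***Remark 1:*** The encoder uses only the current SI symbol. Theorem 1 therefore holds for causal SI as well.

## IV. An Entropy Inequality for Unknown Gains

In this section $X$ and $S$ are vectors of length $n$.

***Theorem 2:*** Let $h\ge m\ge1$. Let $S$ be uniform on $\mathcal X_h^n$, and let $X\in\mathcal X_m^n$ have any joint distribution with $S$. For $\beta\in t^{m-h}\mathcal O/t^m\mathcal O$, define
$$\varphi(\beta)=m+\log_q\langle\beta\rangle-\tfrac1nH(X+\beta S\bmod t^m)\ \ge0 .$$
Then
$$\sum_\beta\frac{q^{\varphi(\beta)}-1}{q^m\langle\beta\rangle}\;\le\;\eta\left(m-\tfrac1nH(X|S)\right). \tag{5}$$

Equality holds when $X$ is independent of $S$ and uniform on $(t^k\mathcal X_m)^n$, for any integer $0\le k\le m$.

***Corollary 2.1:*** Let $k\ge0$. Suppose that for every $s\in\mathcal X_m^n$, a set $E\subseteq\mathcal X_m^{n+1}$ contains at least a fraction $q^{-kn}$ of the lines $\{(\beta,x+\beta s):\beta\in\mathcal X_m\}$. Then $E$ has density at least $(1+\eta k)^{-n}$, whatever the value of $m$.

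To see this, take $h=m$ and let $X$ given $S$ be uniform over the lines in $E$. The slice of $E$ at $\beta$ has density at least $q^{-n\varphi(\beta)}$. Now apply (5) and Jensen's inequality.

**Proof of Theorem 2:** For $d\in\mathcal X_m$, put $\omega(d)=\operatorname{ord}d$ if $d\ne0$, and put $\omega(0)=m+1/(q-1)$. For a distribution $\mu$ on $\mathcal X_m$, let
$$\Psi(\mu)=\mathbb E\,\omega(U-U'),\qquad U,U'\text{ independent with law }\mu .$$
Let $\mu_i$ be the random conditional law of $X_i$ given $(X^{i-1},S)$, and put $\bar\Psi=\frac1n\sum_i\mathbb E\,\Psi(\mu_i)$. We first bound the left side of (5) in terms of $\bar\Psi$. Polarization then converts $\bar\Psi$ into entropy.

**Lemma 1:** The left side of (5) is at most $\eta\left(\bar\Psi-\frac1{q-1}\right)$.

**Proof:** We construct a determinant that is a polynomial in one variable. Each gain forces a zero, whose order grows as the output entropy falls. A valuation bounds a weighted count of these zeros.

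*Step 1: Lifting lines to curves.* Let $\Omega$ be an algebraic closure of $\mathbb F_q(\theta)$. Extend the $\theta$-adic valuation to a valuation $v$ on $\Omega$, scaled so that $v(\theta)=(q-1)q^{m-1}$. Let $\Lambda=\{a\in\Omega:v(a)\ge0\}$.

The Carlitz polynomials $\rho_s\in\Lambda[z]$, $s\in\mathbb F_q[t]$, are defined by $\rho_1=z$, $\rho_{ts}=\theta\rho_s+\rho_s^q$ and $\mathbb F_q$-linearity in $s$. Each is $\mathbb F_q$-linear in $z$.

Put $\lambda_0=0$ and choose $\lambda_a\neq0$ with $\rho_t(\lambda_a)=\lambda_{a-1}$ for $a\ge1$. The Newton polygons of these equations give $v(\lambda_a)=q^{m-a}$. Define an $\mathbb F_q$-linear map $e:\mathcal K/t^m\mathcal O\to\Lambda$ by $e(t^{m-a})=\lambda_a$. Then
$$\rho_s(e(y))=e(sy),\qquad v(e(y))=1/|y|\quad(y\ne0). \tag{6}$$
In particular, $e$ is injective.

Fix an integer $J>h$, and put $\tau=q^{-J}$ and $\gamma=q^{h-J}$. Extend $v$ to $\Omega(z)$ by the Gauss valuation
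$$v\Big(\sum_i a_iz^i\Big)=\min_i\{v(a_i)+i\tau\}.$$
An element of $\Omega(z)$ is called *integral* if its valuation is nonnegative. A polynomial or vector over $\Omega(z)$ is integral if its coefficients are. The symbol $\equiv$ denotes coefficientwise congruence modulo elements of positive valuation.

The monic polynomial $\rho_{t^a}$ has the $q^a$ roots $e(y)$, $y\in t^{m-a}\mathcal O/t^m\mathcal O$. Adding the valuations of its linear factors gives
$$V(a):=v(\rho_{t^a})=\begin{cases}q^{a-J},&a\le m+J,\\ q^m\big(1+\eta(a-m-J)\big),&a\ge m+J.\end{cases}$$
This is strictly increasing in $a$, and $\rho_s$ has no constant term. Hence
$$v(e(x)+\rho_s)=\min\{v(e(x)),V(\operatorname{ord}s)\}. \tag{7}$$

*Step 2: The rows.* Fix integers $M\ge m+J$ and $L\ge1$. Let $\mathcal U$ be the set of polynomials in $\mathbb F_q[t]$ of degree below $M-h$. For $(x,s)$ of positive probability, put $\ell_i=P(x_i|x^{i-1},s)$.

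A *row* is a tuple $(s,x,u,c)$, where $(x,s)$ has positive probability, $u\in\mathcal U^n$, $c\in\mathbb Z_{\ge0}^n$ and $\sum_ic_i/\ell_i\le L$. Note that $|c|\le L$. The row acts on a polynomial in $w_1,\dots,w_n$ by taking its Hasse derivative of order $c$, that is, its Taylor coefficient of index $c$, at the point
$$w_i=e(x_i)+\rho_{s_i+t^hu_i}(z),\qquad i=1,\dots,n. \tag{8}$$

Below, $o(1)$ refers to $L\to\infty$ with everything else fixed. By counting lattice points in a simplex, each $(s,x,u)$ has $(1+o(1))P(x|s)L^n/n!$ rows. Over these rows, the mean of $c_i/\ell_i$ is $(1+o(1))L/(n+1)$. The total number of rows is
$$N=(1+o(1))\,q^{Mn}L^n/n!.$$
Put $Z=\frac n{n+1}NLq^M$.

*Step 3: Each gain gives a zero.* Apply the rows to any $N$ polynomials in $\Lambda[z][w_1,\dots,w_n]$. Let $\Delta\in\Lambda[z]$ be the determinant, and suppose $\Delta\ne0$.

Fix any $\beta\in\mathcal K/t^m\mathcal O$ and put $\varepsilon=z-e(\beta)$. Group the rows by the value of $y=x+\beta(s+t^hu)\bmod t^m$, and let $N_y$ be the size of group $y$. Then $N_y/N\to P_\beta(y)$, where $P_\beta$ is the law of $X+\beta(S+t^hU)\bmod t^m$ and $U$ is uniform on $\mathcal U^n$, independent of $(X,S)$.

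By (6), every point (8) in group $y$ has the form $e(y)+\varepsilon\xi$ with $\xi\in\Omega[\varepsilon]^n$. Expand each column polynomial as $F=\sum_aF_{y,a}(\varepsilon)(w-e(y))^a$. After multiplication by $\varepsilon^{|c|}$, the entry of the row in this column is
$$\sum_{a\ge c}\binom ac\xi^{a-c}\,\varepsilon^{|a|}F_{y,a}.$$
Each scaled row of group $y$ is therefore an $\Omega[\varepsilon]$-combination of the vectors $\varepsilon^{|a|}(F_{y,a})_F$. In the multilinear expansion of the determinant, a term vanishes unless the rows of each group use distinct indices $a$.

Let $\sigma(r)$ be the least possible sum of degrees of $r$ distinct monomials in $n$ variables. We have shown that $\Delta$ vanishes at $e(\beta)$ to order at least $\sum_y\sigma(N_y)-NL$. Since $\sigma(r)\sim\frac n{n+1}r(n!\,r)^{1/n}$, this order is at least
$$Z\Big(\sum_yP_\beta(y)^{1+1/n}-2q^{-M}-o(1)\Big).$$

Put $\varphi(\beta)=0$ when $\langle\beta\rangle>q^{h-m}$. For every $\beta$ we then have
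$$\sum_yP_\beta(y)^{1+1/n}\ge q^{-H(P_\beta)/n}\ge\frac{q^{\varphi(\beta)}}{q^m\langle\beta\rangle}.$$
The first inequality is Jensen's. The second is an equality if $\langle\beta\rangle\le q^{h-m}$, and otherwise follows from the size of the alphabet.

Dividing $\Delta$ by monic factors $z-e(\beta)$ leaves a polynomial in $\Lambda[z]$, whose valuation is nonnegative. Also, $v(z-e(\beta))=\min\{\tau,1/\langle\beta\rangle\}$. So for every finite set $\mathcal G$ of gains,
$$\frac{v(\Delta)}{Z\tau}\ge\sum_{\beta\in\mathcal G}\frac{q^{\varphi(\beta)}}{q^m\langle\beta\rangle}\min\Big\{1,\frac{q^J}{\langle\beta\rangle}\Big\}-2|\mathcal G|q^{-M}-o(1). \tag{9}$$

It remains to choose columns for which $v(\Delta)$ is small.

*Step 4: The rows with a fixed $s$.* Put $\alpha=\rho_{t^h}$, so that $v(\alpha)=\gamma$. Substitute $w_i=\rho_{s_i}+\alpha\zeta_i$. After multiplication by $\alpha^{|c|}$, a row becomes the Hasse derivative in $\zeta$ at the point with coordinates $p(x_i,u_i)$, where
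$$p(x,u)=\frac{e(x)+\rho_{t^hu}}{\alpha}.$$
We call these the *local rows* of $s$. The map $p$ is additive and injective, and its values are integral.

For $d\in\mathcal X_m$, we claim that
$$\sum_{u\in\mathcal U:\ (d,u)\ne(0,0)}v(p(d,u))\le q^M\tau\eta\,\big(J-h+\omega(d)\big). \tag{10}$$
A fraction $\eta q^{h-a}$ of the $u$ have $\operatorname{ord}(t^hu)=a$, for $h\le a<M$. If $d\neq0$ and $b=\operatorname{ord}d$, then (7) shows that the sum equals
$$q^{M-h}\Big(\sum_{a=h}^{J+b-1}\eta q^{h-a}q^{a-J}+q^{h-J-b}q^b-\gamma\Big).$$
If $d=0$, the sum is at most $q^{M-h}\sum_{a\ge h}\eta q^{h-a}(V(a)-\gamma)$. Each expression equals the right side of (10).

To the local row $(x,u,c)$ attach the integral polynomial
$$\prod_{i=1}^n\Big[(\zeta_i-p(x_i,u_i))^{c_i}\prod_{(x',u')\ne(x_i,u_i)}(\zeta_i-p(x',u'))^{\lfloor c_i\mu_i(x')/\ell_i\rfloor+1}\Big].$$
Here $\mu_i=P(\cdot|x^{i-1},s)$, $x'$ ranges over the support of $\mu_i$, and $u'$ ranges over $\mathcal U$.

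Suppose that a different local row $(\tilde x,\tilde u,\tilde c)$ is nonzero on this polynomial. There are two cases.

- If $(\tilde x,\tilde u)=(x,u)$, then $\tilde c\ge c$ coordinatewise and $\tilde c\ne c$.
- Otherwise, let $i$ be the first index with $(\tilde x_i,\tilde u_i)\ne(x_i,u_i)$. For $k<i$ we have $\tilde\ell_k=\ell_k$ and $\tilde c_k\ge c_k$. Also $\tilde\ell_i=\mu_i(\tilde x_i)$, so $\tilde c_i/\tilde\ell_i>c_i/\ell_i$.

In both cases $(\tilde c_i/\tilde\ell_i)_i$ is lexicographically larger than $(c_i/\ell_i)_i$. The matrix of the local rows on these polynomials is therefore triangular, with nonzero diagonal.

By (10), the diagonal entry of $(x,u,c)$ has valuation at most
$$q^M\tau\eta\sum_i\frac{c_i}{\ell_i}\Big(J-h+\sum_{x'}\mu_i(x')\,\omega(x_i-x')\Big)+O(1),$$
where $O(1)$ is bounded independently of $L$. Let $I_s^0$ be the valuation of the determinant of this matrix. Summing over all rows and using Step 2 gives
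$$\sum_sI_s^0\le(1+o(1))\,Z\tau\eta\,(J-h+\bar\Psi). \tag{11}$$

*Step 5: The best local columns have small degree.* Define
$$g_0(\zeta)=\prod_{\deg u'<J-h}\big(\zeta-p(0,u')\big),$$
a monic integral polynomial of degree $q^{J-h}=1/\gamma$.

Fix $x\in\mathcal X_m$ and $u\in\mathcal U$. For $h\le a<J$, exactly $\eta q^{J-a}$ of the $u'$ have $\operatorname{ord}(t^h(u-u'))=a$. The one remaining $u'$ gives order at least $J$. By (7),
$$v\big(g_0(p(x,u))\big)\ge\eta(J-h)+1-\gamma q^{J-h}=\eta(J-h).$$

For $a=bq^{J-h}+r$ with $0\le r<q^{J-h}$, put $\phi_a=\zeta^rg_0^b$. For a multi-index $a$, put $\phi_a=\prod_i\phi_{a_i}(\zeta_i)$. The univariate $\phi_a$ is monic of degree $a$, so every integral polynomial is an integral combination of the $\phi_a$.

By the product rule, a local row of order $c$ takes on $\phi_a$ a value of valuation at least $\eta(J-h)(\gamma|a|-n-|c|)$. Let $N_s$ be the number of local rows of $s$. For any set $D$ of $N_s$ multi-indices, the determinant on the columns $\phi_a$, $a\in D$, thus has valuation at least
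$$\eta(J-h)\Big(\gamma\sum_{a\in D}|a|-N_s(n+L)\Big). \tag{12}$$

By Step 4 and the Cauchy–Binet formula, some such determinant has valuation at most $I_s^0$. By (12), only finitely many do. Choose a set $D_s$ attaining the least valuation $I_s$, and let $T_s$ be the corresponding matrix. With $I=\sum_sI_s$, we have
$$I\le\sum_sI_s^0,\qquad\gamma\sum_s\sum_{a\in D_s}|a|\le\frac{I}{\eta(J-h)}+N(n+L). \tag{13}$$

By minimality and Cramer's rule, $T_s^{-1}$ maps the vector of local-row values of each $\phi_a$ to an integral vector. The same then holds for every integral polynomial. Polynomials that are $\equiv0$ give vectors that are $\equiv0$.

*Step 6: Joining the different values of $s$.* With $b,b'$ ranging over $\mathcal X_h$, put
$$\kappa=\prod_{b\ne0}\rho_b,\qquad G(w)=\frac1{\kappa\alpha}\prod_b(w-\rho_b),\qquad Q_b(w)=\frac1\kappa\prod_{b'\ne b}(w-\rho_{b'}).$$
Then $v(\kappa)=\eta h\gamma$, and $v(\alpha/\rho_b)>0$ for $b\ne0$. Since the $\rho_b$ form an additive group, substitution gives the following congruences of integral polynomials in $\zeta$:
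$$G(\rho_{b'}+\alpha\zeta)\equiv\zeta,\qquad Q_b(\rho_{b'}+\alpha\zeta)\equiv\mathbf 1\{b=b'\}. \tag{14}$$

For each $s$ and each $a\in D_s$, take the column
$$F_{s,a}=\kappa^n(\kappa\alpha)^{|a|}\prod_{i=1}^n\phi_{a_i}(G(w_i))\,Q_{s_i}(w_i).$$
Every root of $\phi_{a_i}$ lies in $\alpha^{-1}\Lambda[z]$. Hence $F_{s,a}\in\Lambda[z][w_1,\dots,w_n]$, as Step 3 requires. Let $\Delta$ be the determinant on these $N$ columns.

Remove the factor $\kappa^n(\kappa\alpha)^{|a|}$ from each column, and multiply each row by $\alpha^{|c|}$. By (14), block $(s',s)$ of the resulting matrix consists of the local rows of $s'$ applied to polynomials $\equiv\mathbf 1\{s=s'\}\phi_a$, $a\in D_s$. Multiplying block row $s'$ by $T_{s'}^{-1}$ therefore gives a matrix congruent to the identity.

It follows that $\Delta\neq0$ and
$$v(\Delta)\le I+(1+\eta h)\gamma\sum_s\sum_{a\in D_s}|a|+nN\eta h\gamma .$$
By (13), this is at most
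$$\frac{1+\eta J}{\eta(J-h)}\,I+(1+\eta h)N(L+2n).$$
Using (11), we conclude that
$$\frac{v(\Delta)}{Z\tau}\le(1+\eta J)\Big(1+\frac{\bar\Psi}{J-h}\Big)+2(1+\eta h)q^{J-M}+o(1). \tag{15}$$

*Step 7: Comparison.* Combine (9) and (15). Let $L\to\infty$, then let $M\to\infty$, and then let $\mathcal G$ exhaust $\mathcal K/t^m\mathcal O$.

Write $q^{\varphi}=1+(q^{\varphi}-1)$ in (9). The terms $q^\varphi-1$ add up to the left side of (5), because $J>h$. Among the remaining terms, the gains with $\langle\beta\rangle=1$ contribute $1$. Those with $\langle\beta\rangle=q^j$, $j\ge1$, contribute $\eta\min\{1,q^{J-j}\}$. These contributions total $1+\eta J+\eta/(q-1)$.

The left side of (5) is therefore at most
$$\frac{1+\eta J}{J-h}\,\bar\Psi-\frac\eta{q-1}.$$
Letting $J\to\infty$ proves the lemma. ∎

**Lemma 2:** For distributions $\mu,\mu'$ on $\mathcal X_m$, let
$$D(\mu,\mu')=H(\mu*\mu')-\tfrac12H(\mu)-\tfrac12H(\mu')\ge0 .$$
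For every $\epsilon>0$ there is a constant $C$ such that, for all $\mu,\mu'$,
$$\Psi(\mu)-\frac1{q-1}\le m-H(\mu)+\epsilon+C\,D(\mu,\mu').$$

**Proof:** By continuity and compactness, it suffices to show that $\Psi(\mu)-1/(q-1)\le m-H(\mu)$ whenever $D(\mu,\mu')=0$.

In that case $H(\mu*\mu')=H(\mu)=H(\mu')$. By strict concavity of entropy, each of $\mu,\mu'$ is invariant under translation by differences of points in the support of the other. Let $A$ be the subgroup generated by the differences in the support of $\mu$. Then $\mu'$ is $A$-invariant, and hence so is $\mu$. Thus $\mu$ is uniform on a coset of $A$.

Let $U,U'$ be independent with law $\mu$, and put $\pi_a=\Pr\{U=U'\bmod t^a\}$. Since $U\bmod t^a$ is uniform on its support, $\pi_a=q^{-H(U\bmod t^a)}$. Let
$$h_a=H(U\bmod t^a)-H(U\bmod t^{a-1})\in[0,1].$$
Convexity of the exponential gives
$$\frac{q\pi_a-\pi_{a-1}}{q-1}=\pi_{a-1}\,\frac{q^{1-h_a}-1}{q-1}\le1-h_a .$$
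Sum over $1\le a\le m$. Since $\Psi(\mu)=\sum_{a=1}^m\pi_a+\pi_m/(q-1)$, the left side adds up to $\Psi(\mu)-1/(q-1)$. The right side adds up to $m-H(\mu)$. ∎

We can now finish the proof of Theorem 2. Take an independent copy $(X',S')$ of $(X,S)$. Replace $X$ by
$$(X_1+X_1',\,X_1',\,\dots,\,X_n+X_n',\,X_n'),$$
and transform $S$ in the same way. This map is invertible and commutes with multiplication by $\beta$. The new SI is uniform, the length doubles, and both sides of (5) are unchanged.

Let $H_i=H(X_i|X^{i-1},S)$ and $D_i=\mathbb E\,D(\mu_i,\mu_i')$, where $\mu_i'$ is an independent copy of $\mu_i$. By the chain rule, doubling replaces $H_i$ by the two values $H_i+D_i$ and $H_i-D_i$. The average of the $H_i^2$ thus increases by the average of the $D_i^2$. It never exceeds $m^2$, so the average of the $D_i$ tends to zero under repeated doubling.

The average of the $H_i$ stays equal to the original value of $\frac1nH(X|S)$. Lemma 2 therefore gives
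$$\limsup\Big(\bar\Psi-\frac1{q-1}\Big)\le m-\tfrac1nH(X|S)$$
along the sequence of doublings. Applying Lemma 1 along this sequence proves (5). ∎

## V. Conclusion

For the linear deterministic channel of Definition 2, an informed receiver costs one input level per digit of its own message. An uninformed receiver decoding at integer rate $r$ costs $1+q+\dots+q^{r-1}$ levels. These costs add over the receivers, and non-causal SI does not reduce them below what causal SI achieves.

Between integer rates we have only the gap bound of Corollary 1.3, and there (1) is not always tight. For example, with $K=2$, $K_0=1$ and $m_1=m_2=1$, the bound $R_1+R_2\le1$ is stronger. We have not treated the Gaussian channel, or private messages to several uninformed receivers.
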